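\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\numberwithin{equation}{section}
\newtheorem{problem}{Problem}
\swapnumbers
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\renewcommand{\phi}{\varphi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Testing the volatility of a L\'evy process:\\ one argument for all sampling regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rei\ss{} (2013) tests the volatility of a discretely observed L\'evy process by the modulus of the empirical characteristic function at one frequency. We give a short proof of his separation rate for all observation distances $\Delta_n\in[\frac1n,1]$. It does not distinguish between high- and low-frequency sampling, because a loss of power would itself justify the one linearisation that is needed. The same lines improve the constant in the rate and show that the tuning parameters in the frequency can be dropped.
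\end{abstract}

\section{Introduction}

In discrete observations many small jumps can look very much like a Brownian motion. How precisely the volatility of a process can be determined therefore depends on the activity of its jumps and on the distance between the observations. L\'evy processes are the simplest models in which this dependence can be quantified.

Let $X$ be a square integrable L\'evy process with volatility $\sigma^2\ge0$, drift $b\in\R$ and jump measure $\nu$. We observe $X_0,X_{\Delta_n},\ldots,X_{n\Delta_n}$ for an arbitrary sequence $\Delta_n\in[\frac1n,1]$ and write $P_{\mathcal T}$ for the law under the triplet $\mathcal T=(\sigma^2,b,\nu)$. The increments are i.i.d. Their characteristic function, given by the L\'evy-Khinchine formula, and its empirical version are
\begin{align*}
\phi_n(u)&=\exp\Big(\Delta_n\Big(ibu-\tfrac{\sigma^2}2u^2+\int(e^{iux}-1-iux)\,\nu(dx)\Big)\Big),\\
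\hat\phi_n(u)&=\frac1n\sum_{k=1}^n e^{iu(X_{k\Delta_n}-X_{(k-1)\Delta_n})}.
\end{align*}

Rei\ss{} \cite{Reiss} builds several tests on $\hat\phi_n$. We take his Proposition~2.1 as the main result of that paper, which labels none of its statements a theorem. It says that for jump activity at most $\beta$ a value $\sigma_0^2>0$ of the volatility can be tested with a separation rate of order
\[
\Big(\frac{\Delta_n}{\log(n\Delta_n^{2-\beta})\vee1}\Big)^{(2-\beta)/2}+\frac{\rho_n}{\sqrt n},\qquad\rho_n\to\infty\text{ arbitrarily slowly}.
\]
We prove this result in full, for the same test, hypotheses and constants. The hypothesis $\sigma^2=0$ is treated as well, whereas the tests on the jump part in \cite{Reiss} are not considered.

Section~2.1 derives two standard bounds and explains the idea, and Section~2.2 contains the results with their proofs. Earlier arguments are compared with ours in Section~2.3. We write $x_n\sim y_n$ if $x_n/y_n\to1$.

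\section{Testing the volatility}

\subsection{General idea}

We start from the same two bounds as \cite{Reiss}. The first concerns the jumps. For $\beta\in(0,2)$ and $R>0$ let
\[
BG(\beta,R)=\Big\{\nu\,\Big|\,\int(2^{1-\beta}\abs x^\beta\vee x^2)\,\nu(dx)\le R\Big\}.
\]
Integrating $0\le1-\cos(ux)=2\sin^2(ux/2)\le2\abs{ux/2}^\beta$ against $\nu\in BG(\beta,R)$ gives
\begin{equation}\label{bias}
\tfrac12\Delta_n\sigma^2u^2\le-\log\abs{\phi_n(u)}\le\tfrac12\Delta_n\sigma^2u^2+\Delta_nR\abs u^\beta.
\end{equation}

The second concerns the noise. Given a frequency $U_n>0$, a closed interval $I_n$ and $\kappa>0$, consider the test that
\begin{equation}\label{test}
\text{accepts if and only if}\quad\sqrt n\,\dist(\abs{\hat\phi_n(U_n)},I_n)\le\kappa.
\end{equation}
The map $z\mapsto\dist(\abs z,I_n)$ is $1$-Lipschitz, and $\E[\abs{\hat\phi_n(u)-\phi_n(u)}^2]\le\frac1n$ since $\hat\phi_n(u)$ is an average of i.i.d.\ variables of modulus one. Chebyshev's inequality thus yields
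\begin{equation}\label{errors}
\begin{aligned}
P_{\mathcal T}(\text{reject})&\le\kappa^{-2}&&\text{if }\abs{\phi_n(U_n)}\in I_n,\\
P_{\mathcal T}(\text{accept})&\le(G_n-\kappa)^{-2}&&\text{if }\sqrt n\,\dist(\abs{\phi_n(U_n)},I_n)\ge G_n>\kappa.
\end{aligned}
\end{equation}

The task is to find a gap $G_n\to\infty$ under the alternative. By \eqref{bias} the gap is a difference of two exponentials, which one would like to linearise. This is not allowed in general: for $\Delta_n=1$ the jump term $\Delta_nRU_n^\beta$ in the exponent diverges. We therefore argue by contradiction. If the gap stays bounded, the difference of the two exponents must tend to zero. That difference dominates the jump term, so the linearisation is then valid, whatever $\Delta_n$ is.

\subsection{The test and its properties}

For $\sigma_0^2>0$ we test $H_0:\mathcal T\in\Theta_0$ against $H_1:\mathcal T\in\Theta_1(r_n)$, where
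\begin{equation}\label{hyp}
\begin{split}
\Theta_0&=\{(\sigma_0^2,b,\nu)\,|\,b\in\R,\ \nu\in BG(\beta,R)\},\\
\Theta_1(r_n)&=\{(\sigma^2,b,\nu)\,|\,\abs{\sigma^2-\sigma_0^2}\ge r_n\sigma_0^2,\ b\in\R,\ \nu\in BG(\beta,R)\}.
\end{split}
\end{equation}
With a frequency $U_n$ we associate
\[
\ell_n=\tfrac12\Delta_n\sigma_0^2U_n^2,\qquad A_n=e^{-\ell_n},\qquad a_n=2R\sigma_0^{-2}U_n^{\beta-2},\qquad I_n=[A_n^{1+a_n},A_n].
\]
In this notation the jump term in \eqref{bias} reads
\begin{equation}\label{jump}
\Delta_nRU_n^\beta=a_n\ell_n=c\,\Delta_n^{1-\beta/2}\ell_n^{\beta/2},\qquad c=R(2/\sigma_0^2)^{\beta/2}.
\end{equation}
Put $N_n=n\Delta_n^{2-\beta}\le n$. We admit all frequencies such that, for some fixed $\gamma\in(0,1)$,
\begin{equation}\label{freq}
1\le\ell_n\le1\vee\tfrac12\log(N_n\wedge n^{1-\gamma}).
\end{equation}
The choice in \cite[(2.2)]{Reiss} is $\ell_n=1\vee\frac{1-\eps}2\log N_n$, with $\eps=0$ if $\Delta_n\le n^{-\delta}$ and $\eps=3\delta$ otherwise, for a small $\delta\in(0,\frac13)$. It satisfies \eqref{freq} with $\gamma=(2-\beta)\delta$, since either $N_n\le n^{1-\gamma}$ or $\eps\ge\gamma$.

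For this frequency and $\eta=1$ the following statement gives \cite[Proposition~2.1]{Reiss}. (The value $\beta=2$, for which $a_n$ is constant, is excluded there by the requirement $r_n\to0$.)

\begin{proposition}\label{main}
Let $\sigma_0,R,\kappa,\eta>0$, $\beta\in(0,2)$, $\rho_n\to\infty$ and
\[
r_n=(1+\eta)a_n+\frac{\rho_n}{\sqrt n}.
\]
If $U_n$ satisfies \eqref{freq}, then the test \eqref{test} with $I_n=[A_n^{1+a_n},A_n]$ obeys
\[
\sup_{\mathcal T\in\Theta_0}P_{\mathcal T}(\text{\rm reject})\le\kappa^{-2}\quad\text{for all }n,\qquad
\lim_{n\to\infty}\inf_{\mathcal T\in\Theta_1(r_n)}P_{\mathcal T}(\text{\rm reject})=1.
\]
\end{proposition}

\begin{proof}
We drop the index $n$. By \eqref{bias}, $\abs{\phi(U)}=A^t$ with $t\in\sigma^2/\sigma_0^2+[0,a]$. Under $H_0$ this means $A^t\in I$, and \eqref{errors} gives the level. Under $H_1$ we have $t\le1-d$ or $t\ge1+a+d$, where $d=\eta a+\rho/\sqrt n$ and $n$ is so large that $\rho>0$. Hence $\dist(A^t,I)\ge(A^{1-d}\wedge A^{1+a})(1-A^d)$, and by \eqref{errors} it suffices to show
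\[
G:=\sqrt n\,A^{1+a}(1-A^d)\to\infty.
\]

Suppose that $G$ is bounded along a subsequence, and pass to it. By \eqref{jump} and \eqref{freq}, $a\ell\le c\,\ell^{\beta/2}=o(\log n)$ and $\sqrt n\,A^{1+a}\ge n^{\gamma/2-o(1)}\to\infty$. This forces $A^d\to1$, that is $d\ell\to0$. Because of $\eta a\le d$, also $A^a\to1$. Consequently, by \eqref{jump},
\begin{equation}\label{lin}
G\sim\sqrt n\,A\,d\ell=\eta c\sqrt N\,A\,\ell^{\beta/2}+\rho A\ell.
\end{equation}
Since $\rho\to\infty$ and $\ell\ge1$, the second term can only be bounded if $A\to0$, that is $\ell\to\infty$. But then \eqref{freq} gives $\sqrt N A\ge1$ eventually, and the first term tends to infinity, a contradiction.
\end{proof}

For the hypothesis of zero volatility, \eqref{bias} and \eqref{errors} suffice on their own. For $n\ge2$ we choose
\begin{equation}\label{zero}
B_n=\frac{\log n}{\sqrt n},\qquad U_n=\Big(\frac{\log(1/B_n)}{R\Delta_n}\Big)^{1/\beta},\qquad I_n=[B_n,1].
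\end{equation}

\begin{proposition}\label{propzero}
Let $R,\kappa>0$ and $\beta\in(0,2)$, and consider all triplets with $\nu\in BG(\beta,R)$. The test \eqref{test} with the choices \eqref{zero} has level at most $\kappa^{-2}$ for $H_0:\sigma^2=0$. Its power tends to one uniformly over $H_1:\sigma^2\ge r_n$, where
\[
r_n=\frac{2\log(2/B_n)}{\Delta_nU_n^2}\sim(2R)^{2/\beta}\Big(\frac{\Delta_n}{\log n}\Big)^{(2-\beta)/\beta}.
\]
\end{proposition}

\begin{proof}
By \eqref{bias}, $\abs{\phi_n(U_n)}$ is at least $B_n$ under $H_0$ and at most $B_n/2$ under $H_1$. Apply \eqref{errors} with $G_n=\frac12\log n$. The asymptotic form of $r_n$ follows from $\log(1/B_n)\sim\frac12\log n$.
\end{proof}

\subsection{Discussion and extensions}

The test, the rate and the reduction to a deterministic gap are due to Rei\ss{} \cite{Reiss}. His proof also contains the limit $\sqrt nA_n^{1+a_n}\to\infty$ and, for small $\Delta_n$, the two terms in \eqref{lin}. It bounds the gap from below by a tangent, which leaves a factor $A_n^{r_n}$ to be controlled, and then proceeds in two different ways. For $\Delta_n>n^{-\delta}$ this factor is absorbed by comparing powers of $n$, which needs a lower bound on $a_n$ and the relation $\eps>2\delta$. For $\Delta_n\le n^{-\delta}$ the order of the linearised gap is computed from the formula for $U_n$, and $A_n^{r_n}\to1$ is deduced from a polynomial decay of $r_n$. Our contribution is the observation that a bounded gap already implies $A_n^{r_n}\to1$. The estimate for the first regime and the decay argument for the second then become unnecessary, and so does the explicit form of the frequency.

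As a consequence, the switch between the regimes can be removed from the test itself. The frequency given by
\[
\ell_n'=1\vee\tfrac14\log N_n
\]
involves neither $\delta$ nor $\eps$ and satisfies \eqref{freq} with $\gamma=\frac12$. Any $\ell_n$ in \eqref{freq} is at most $2\ell_n'$, so \eqref{jump} gives $a_n'\le2^{1-\beta/2}a_n$ for the corresponding bias bounds. By Proposition~\ref{main} with $1+\eta=2^{\beta/2}$, this single choice attains the separation $2a_n+\rho_n/\sqrt n$ of \cite{Reiss}, with its constant, for every sequence $\Delta_n$ and every $\delta$.

The rate in Proposition~\ref{propzero} is the one appearing in \cite[Proposition~2.2]{Reiss}. In the arXiv version that statement requires both $r_n\to0$ and the divergence of $r_n$ minus this rate to $+\infty$, which no sequence fulfils. We have therefore formulated a variant, with a slightly different frequency and acceptance interval that make the gap $G_n$ diverge.

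The other known route to these rates is through estimation. A\"it-Sahalia and Jacod \cite{ASJ} obtain the rate of Proposition~\ref{main} without the logarithmic gain. For $\Delta_n=\frac1n$ and bounded characteristics, Jacod and Rei\ss{} \cite[Theorem~3.3]{JR} attain the gain with an estimator based on $\log\abs{\hat\phi_n(U_n)}$. They use bounds of the type given in Section~2.1, linearise the random logarithm on an event of high probability, and distinguish $\beta\le1$ from $\beta>1$. A version for general $\Delta_n\le1$, with a small polynomial loss in the parametric term, is stated by Nickl, Rei\ss, S\"ohl and Trabs \cite[Proposition~13]{NRST}. The idea of reading a Gaussian variance off the empirical characteristic function at a large frequency is also used in multiple testing, see Jin and Cai \cite{JC}.

Like the result it reproves, Proposition~\ref{main} is an upper bound. The lower bound of the same order for high-frequency data is due to Jacod and Rei\ss{} \cite[Theorem~3.1]{JR}. Liu \cite[Corollary~3.9]{Liu} has recently shown that for $\beta>1$ the logarithmic gain is impossible over their larger class of It\^o semimartingales. In the L\'evy case we have lowered the factor in front of $a_n$ from $2$ to any number above $1$, without claiming that this is optimal. This leaves the following question.

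\begin{problem}
Suppose $N_n\to\infty$. Find the infimum of all $C>0$ for which some test of \eqref{hyp} with $r_n=C(\Delta_n/\log N_n)^{(2-\beta)/2}$ has both error probabilities tending to zero uniformly.
\end{problem}

\end{document}
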